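# Lost in the Middle: What Neural ODEs Can Remember Without Accumulating Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative feedback keeps the numerical error of a Neural CDE bounded on arbitrarily long sequences, but it also makes the model forget. We determine how much forgetting such an error bound forces on stationary Gaussian inputs. **The middle of the sequence must be lost.** For every stable model, of any width, the influence of everything farther than $\tau$ from both ends is controlled by the prediction error at tolerance of order $1/\sqrt{\log\tau}$. This scale is optimal. **The beginning can be kept forever.** We construct a planar Lipschitz vector field that stores any number in $[0,1]$ exactly. Under any persistent perturbation of size $\eta$, the stored value moves by at most $C\eta$, for all time. Together, these results characterise the targets that can be approximated without accumulating error: they are the functions of the beginning and the end of the sequence.

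## 1 Introduction

A Neural CDE reads a time series by integrating a vector field that depends on it (Kidger et al., 2020). Interpolation and the solver commit small errors at every instant, and on long intervals these can add up. Kuleshov et al. (2024), whose DeNOTS model lengthens the interval on purpose, therefore ask for three properties at once: stability, an error bound independent of the length, and long-term memory.

They obtain the first two from a negative feedback (NF) strong enough to make the dynamics contract. They also prove that this assumption causes forgetting. Their gated variant recovers memory by switching the assumption off, and then the error bound no longer applies. This leaves open whether the conflict comes from contraction or holds for every model.

We show that the answer depends on where the information lies in the sequence (Table 1). Our contributions are:

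- **A forgetting theorem without contraction.** A stable model whose prediction error does not accumulate must forget the middle of the sequence. The bound does not involve the width, the head, or the Lipschitz constant in the hidden state.
- **The optimal horizon.** At relative tolerance $\eta$, the middle can matter up to distance $\exp(\Theta(\eta^{-2}))$ from the ends, and no farther.
- **An analog memory without drift.** A self-similar NF in two dimensions holds a continuum of values with error $O(\eta)$, for all times and all tolerances at once. One dimension does not suffice.
- **A characterisation.** A target can be approximated without accumulating error if and only if it is approximately a Lipschitz function of the two ends.

Section 2 sets up the framework. Sections 3 and 4 give the negative and positive results, Section 5 combines them, and Section 6 concludes. Related works are in Appendix A and the proofs are in Appendix B.

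| Stable model | Error bound for all lengths | Keeps the beginning | Keeps the middle |
|---|---|---|---|
| Contracting NF (Kuleshov et al.) | Yes | No | No |
| Self-similar NF (Th. 4.1, 5.1) | Yes | Yes | No |
| Any model that keeps the middle (Th. 3.1) | No | – | Yes |

*Table 1: Error bounds and long-term memory.*

## 2 Method

**Inputs.** As in the error analysis of DeNOTS, the input is a stationary Gaussian process with $u$ independent channels. We write $\|\cdot\|_2$ for the root mean square of a random variable.

**Assumption 2.1.** The input is $x(t)=\int_{\mathbb R}k(t-r)\,dW(r)$, where $dW$ is white noise in $\mathbb R^u$. The kernel $k\ne0$ is absolutely continuous, with $|k(t)|+|k'(t)|\le C(1+|t|)^{-3}$.

This covers the spectral density $Q/(\omega^4+\theta^4)$ used by Kuleshov et al., Matérn processes with $\nu\ge3/2$, and the squared-exponential process. Pointwise Lipschitz transforms of these inputs are covered too, since the transform can be absorbed into the model.

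**Neural CDEs.** A model consists of a globally Lipschitz field $g:\mathbb R^u\times\mathbb R^v\to\mathbb R^v$, a starting point $h_0$ and a continuous head $\varphi$:
$$\dot h=g(x(t),h),\qquad h(0)=h_0,\qquad y_T(x)=\varphi(h(T)).\tag1$$
We normalise so that $|y_T|\le1$ for every continuous input. Let $L>0$ be a Lipschitz constant of $g$ in $x$. Of stability we need only that the state moves at a bounded speed.

**Assumption 2.2.** For all $t\in[0,T-1]$, we have $\mathbb E\sup_{r\in[t,t+1]}|\dot h(r)|^8\le B^8$.

This holds, with $B$ independent of $T$, for contracting NF and for every model with bounded states. It therefore includes gated cells whose state stays in a bounded set, after cutting the field off far from that set.

**Error.** Following Kuleshov et al., we represent interpolation and solver errors by an additive term:
$$\dot h^\xi=g(x(t),h^\xi)+\xi(t),\qquad h^\xi(0)=h_0.\tag2$$
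The prediction error at tolerance $\eta$ is
$$\operatorname{err}_T(\eta)=\Big\|\sup_{\|\xi\|_\infty\le\eta}\big|\varphi(h^\xi(T))-y_T(x)\big|\Big\|_2 .$$
The error *does not accumulate* if $\sup_T\operatorname{err}_T(\eta)\to0$ as $\eta\to0$. Contracting NF with a Lipschitz head has the stronger property $\operatorname{err}_T(\eta)\le G\eta$.

**Memory.** To test whether the middle matters, we replace it by an independent recording $x^\circ$. For $T\ge2\tau$, let $\vartheta$ vanish outside $[\tau/2,T-\tau/2]$, equal $\pi/2$ on $[\tau,T-\tau]$, and be linear in between. Put
$$x^{[\tau]}=x\cos\vartheta+x^\circ\sin\vartheta,\qquad \operatorname{mem}_T(\tau)=\|y_T(x)-y_T(x^{[\tau]})\|_2 .$$
Averaging over $x^\circ$ shows that $y_T$ is within $\operatorname{mem}_T(\tau)$ of a function of the input on the two windows $[0,\tau]$ and $[T-\tau,T]$.

## 3 Long-term Memory

### 3.1 The middle is always lost

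**Theorem 3.1 (Forgetting).** There are constants $C$ and $\tau_0$, depending only on the input law, with the following property. For every model satisfying Assumption 2.2, every $\tau\ge\tau_1:=\max\{\tau_0,(8B/L)^8\}$ and every $T\ge2\tau$,
$$\operatorname{mem}_T(\tau)\le C\operatorname{err}_T\!\Big(\frac{L}{\sqrt{\log\tau}}\Big)+\frac C{\sqrt\tau}.\tag3$$

The proof uses two things that a solver error can imitate. First, it can imitate a small change of all input values at once. A prediction that withstands this depends, approximately, on only a few moments in time. Second, it can imitate a slightly wrong clock. A prediction that withstands this cannot single out any moment far from the ends.

**Corollary 3.2.** In the setting of Theorem 3.1, with $L$ and $B$ independent of $T$:

1. If the error does not accumulate, then $\sup_T\operatorname{mem}_T(\tau)\to0$ as $\tau\to\infty$.
2. If $\operatorname{err}_T(\eta)\le G\eta$ for all $\eta$, then $\operatorname{mem}_T(\tau)\le CGL/\sqrt{\log\tau}+C/\sqrt\tau$.
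3. If $\operatorname{mem}_T(\tau)\ge\mu>0$ and $\operatorname{err}_T(\eta)\le\mu/(2C)$ at a single tolerance $\eta$, then
$$\tau\le\max\{\tau_1,\ (2C/\mu)^2,\ e^{L^2/\eta^2}\}.$$

Each statement follows by substitution in (3).

Time scaling does not weaken these conclusions. Stretching the integration interval by a factor $D$ multiplies $L$, $B$ and the solver error per unit of input time by $D$. The ratios $B/L$ and $\eta/L$ stay the same.

### 3.2 Bound tightness

**Theorem 3.3 (Tightness).** There are constants $m\ge3$ and $C$, depending only on the input law, with the following property. For all large $\tau$ and $T=\tau^m$, there is a model with $v=2$, $L=1$ and $B\le C(\log\tau)^2$ such that, as $\tau\to\infty$,
$$\operatorname{mem}_T(\tau)^2\to2e^{-1}(1-e^{-1}),\qquad \limsup\operatorname{err}_T\!\Big(\frac{\varepsilon}{\sqrt{\log\tau}}\Big)^2\le C\varepsilon\quad\text{for every }\varepsilon>0 .$$

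The model records whether a rare peak has occurred. It shows that the tolerance in (3) cannot be replaced by $o(1/\sqrt{\log\tau})$. It also shows that the horizon $e^{L^2/\eta^2}$ is optimal up to the constant in the exponent.

## 4 Negative Feedback at Every Scale

Theorem 3.1 leaves room for remembering the beginning, but the two standard mechanisms both fail. A line of equilibria stores a real number exactly, and a perturbation of size $\eta$ moves it by up to $\eta T$. A row of separate wells does not drift, but it rounds the number. Near the boundary between two wells, an arbitrarily small perturbation then causes an error of a whole step.

The next result avoids both problems. Identify $\mathbb R^2$ with $\mathbb C$ and let $\Omega$ be the closed unit disc.

**Theorem 4.1 (Memory without drift).** There are a Lipschitz field $V:\mathbb C\to\mathbb C$, a Lipschitz readout $H:\mathbb C\to[0,1]$ and a constant $C$ such that:

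1. $V(p)=-p$ outside a compact subset of the open unit disc;
2. $H(e^{i\pi\theta})=\theta$ for every $\theta\in[0,1]$;
3. every solution of $\dot p=V(p)+\xi(t)$ with $p(0)\in\Omega$ satisfies
$$|H(p(t))-H(p(0))|\le C\|\xi\|_\infty\qquad\text{for all }t\ge0.\tag4$$

Two dimensions are necessary. For a Lipschitz field on the line, a continuous $H$ that satisfies (4) for all starting points in an interval is constant on that interval.

The state falls through nested cells, each with its own NF, and each cell fixes one more binary digit of the stored value. The cells shrink by a factor $\sqrt{3/10}>1/2$ per level, while the digits lose a factor $1/2$ in weight. Errors made at successive levels therefore form a convergent geometric series.

The field needs no fine-tuning. A network that approximates $V$ within $\varepsilon$ is itself a perturbation of $V$, so it stores every value forever with error $C(\eta+\varepsilon)$.

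## 5 Expressiveness

We now identify the class of targets that is compatible with error bounds. The model may be chosen separately for each length, provided that its constants do not depend on the length.

**Theorem 5.1 (Characterisation).** Let $Y_T$ be measurable functions of $x|_{[0,T]}$ with $|Y_T|\le1$. The following are equivalent.

**(a)** For every $\varepsilon>0$ there are models, one for each large $T$, with $\|y_T-Y_T\|_2\le\varepsilon$, with common constants $L$ and $B$, and whose error does not accumulate.

**(b)** For every $\varepsilon>0$ there are $\tau$ and $K$ such that, for each large $T$,
$$\big\|Y_T-F_T\big(x|_{[0,\tau]},\,x|_{[T-\tau,T]}\big)\big\|_2\le\varepsilon$$
for some $F_T$ with values in $[-1,1]$ that is $K$-Lipschitz in the supremum norm.

**(c)** Statement (a) holds with models of fixed width, with a linear head, and of the NF form $g=f(x,h)-h$, where $f$ is bounded and Lipschitz uniformly in $T$. Moreover, for a constant $G$ independent of $T$,
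$$|\varphi(h^\xi(T))-y_T(x)|\le G\|\xi\|_\infty\quad\text{for every continuous input and every }\xi.$$

If $F_T$ does not depend on $T$, a single model in (c) serves all large $T$.

Thus the weakest mean-square form of non-accumulation and the worst-case linear bound allow exactly the same targets.

## 6 Conclusions

Stability, error bounds and permanent memory can hold together, but only for memory of the beginning of the sequence. The loss of the middle is unavoidable, although it can be postponed for a time exponential in $\eta^{-2}$. The memory experiment of Kuleshov et al. asks for a feature of the beginning, which is the side that our results allow.

**Limitations and Future Work.** As in the DeNOTS bound, the perturbation may depend on the whole input. We do not treat independent noise or perturbations restricted to depend on the past. Theorem 3.1 uses stationarity and an autonomous field, so it does not cover an exact absolute-time channel or an externally planted marker.

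Our positive results bound the error of the prediction, while the hidden state remains sensitive near saddles. Their stability is boundedness of trajectories, since strict input-to-state stability would erase the state under zero input. We have not optimised constants, and we do not know whether training finds fields like $V$.

## Appendix A. Related works

**Stability and memory.** The tension between robust storage and long dependencies goes back to Bengio et al. (1994). Miller and Hardt (2019), Kuleshov et al. (2024) and Song (2026) derive forgetting in nonlinear models from contraction. Wang et al. (2024) derive it from stability of an approximation under changes of the weights. Manjunath (2020) relates continuous dependence of the states on the input to memory loss. Maass and Orponen (1998) reduce noisy analog computation on symbolic inputs to finite automata, whose size depends on the state space. Theorem 3.1 needs only an error bound on the final prediction, and it is dimension-free.

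**Analog memory.** Ságodi et al. (2024) bound the drift along a perturbed continuous attractor by a quantity linear in time. Koulakov et al. (2002) stop drift at a fixed resolution using bistable units, and Sreenivasan and Fiete (2011) reduce it with multi-period codes. Zhang and Xu (2026) prove that a continuum cannot be decoded exactly under perturbations of positive size, and they bound drift using repeated external observations. Theorem 4.1 gives error $O(\eta)$ for all time with no further observations. Its geometry draws on Whitney's (1935) example and on the external rays of Cantor Julia sets.

**Influences.** Lemma B.2 is the hypercontractive argument of Kahn et al. (1988), Talagrand (1994) and Friedgut (1998). Continuous versions are due to Keller et al. (2012) and Bouyrie (2017). The closest result is Austin's (2013) theorem that $\ell_\infty$-Lipschitz functions on connected product spaces are close to functions of few coordinates. Averaging over shifts to reduce influences is an idea of Benjamini et al. (2003). Our additions are the realisation of such shifts as solver errors and a smoothing that works at a single tolerance. Theorem 3.3 is a dynamical version of the usual extremal example, the maximum of Gaussians.

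**Position effects.** Liu et al. (2023) named the "lost in the middle" effect in language models. Duerinckx et al. (2026) derive it in a kinetic model of attention. Our mechanism is different and does not depend on an architecture.

## Appendix B. Theory

### B.1 Two Gaussian lemmas

In B.1 and B.2, constants depend only on the input law and $\tau$ is large.

**Lemma B.1.** Let $\gamma:\mathbb R\to\mathbb R$ be Lipschitz, with $\|\gamma'\|_\infty\le4\tau^{-1/2}$ and $\int\gamma'^2\le8$. Let $Z(t)=\int d(t,r)\,dW(r)$ have locally absolutely continuous paths with $\mathbb E|Z'(t)|^2\le C$. Suppose that
$$|d(t,r)|\le C\big(|\gamma(t)-\gamma(r)|+|\gamma'(r)|\big)(1+|t-r|)^{-3}.$$
Then $\mathbb P(\sup_t|Z(t)|>\tau^{-1/8})\le C/\tau$.

*Proof.* Put $\nu(t)=\|Z(t)\|_2$. The bound on $\|\gamma'\|_\infty$ gives $\nu\le C\tau^{-1/2}$. Since $\int|\gamma(r+a)-\gamma(r)|^2dr\le8a^2$, we also have $\int\nu^2\le C$. In particular, $\inf|Z|=0$ almost surely, so $\sup|Z|^8\le8\int|Z|^7|Z'|$. Cauchy–Schwarz and the Gaussian moment bounds give
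$$\mathbb E\sup|Z|^8\le C\int\nu^7\le C\tau^{-5/2}.$$
Markov's inequality finishes the proof. ∎

Let $\nabla_r$ be the Malliavin derivative with respect to $dW(r)$, with domain $\mathbb D^{1,2}$. Let $\Psi_n$ be the component of $\Psi$ in the $n$-th Wiener chaos. For an interval $J$, let $\mathcal G$ be the σ-field of the noise outside $J$. We use the following standard facts (Nualart, 2006, Ch. 1; Bogachev, 1998, Ch. 5).

- For $\Psi\in\mathbb D^{1,2}$, we have $\int\|\nabla_r\Psi\|_2^2\,dr=\sum_n n\|\Psi_n\|_2^2$.
- Poincaré inequality: $\|\Psi-\mathbb E[\Psi|\mathcal G]\|_2^2\le\int_J\|\nabla_r\Psi\|_2^2\,dr$.
- Hypercontractivity, also for vectors: $\sum_n3^{-n}\|\Psi_n\|_2^2\le\|\Psi\|_{4/3}^2$.
- A Lipschitz function of $x\in C([0,T];\mathbb R^u)$ lies in $\mathbb D^{1,2}$. For $e\in L^2$, its derivative in the direction $k*e$ almost surely equals the pairing of its Malliavin derivative with $e$.

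**Lemma B.2.** Suppose that $\int_{\mathbb R}\|\nabla_r\Psi\|_2^2\,dr\le A^2$ and $\int_J(\mathbb E|\nabla_r\Psi|)^2dr\le b^2$. Then for every integer $N\ge1$,
$$\|\Psi-\mathbb E[\Psi|\mathcal G]\|_2\le A/\sqrt N+\sqrt{3^NAb}.$$

*Proof.* The chaoses of order above $N$ have total norm at most $A/\sqrt N$. Let $\Psi^{\le N}$ be the remaining part. Its derivative is the projection of $\nabla_r\Psi$ on the orders below $N$. By hypercontractivity and Hölder's inequality,
$$\|\nabla_r\Psi^{\le N}\|_2^2\le3^N\|\nabla_r\Psi\|_{4/3}^2\le3^N\,\mathbb E|\nabla_r\Psi|\cdot\|\nabla_r\Psi\|_2 .$$
Integrate over $J$, then apply Cauchy–Schwarz and the Poincaré inequality. ∎

### B.2 Forgetting: proof of Theorem 3.1

Write $y=y_T$ and set
$$\delta=(\log\tau)^{-1/2},\qquad \mathcal E=\operatorname{err}_T(L\delta),\qquad J=[\tau/2,T-\tau/2].$$
Choose $\tau_0\ge3^8$ so large that $2\tau^{-1/8}\le\delta$ for all $\tau\ge\tau_0$.

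**Step 1: errors in the values.** Put $\omega_\eta(x)=\sup_{\|z\|_\infty\le\eta}|y(x+z)-y(x)|$. The trajectory driven by $x+z$ solves (2) with $|\xi|\le L\|z\|_\infty$. Hence
$$\|\omega_\eta(x)\|_2\le\operatorname{err}_T(L\eta).\tag5$$
Define a smoothed prediction by
$$m_a(x)=\sup_{\|z\|_\infty\le a}y(x+z),\qquad \hat y(x)=\frac2\delta\int_0^{\delta/2}m_a(x)\,da.$$
Then $|\hat y-y|\le\omega_\delta$. If $\|z\|_\infty=\epsilon\le\delta/2$, then $m_a(x+z)\le m_{a+\epsilon}(x)$, so
$$\hat y(x+z)-\hat y(x)\le\frac2\delta\Big(\int_{\delta/2}^{\delta/2+\epsilon}-\int_0^\epsilon\Big)m_a(x)\,da\le\epsilon\lambda,\qquad\lambda:=\frac{2\omega_\delta(x)}\delta.$$
Since $\lambda\le4/\delta$, the function $\hat y$ is Lipschitz, and $F=\hat y(x)$ lies in $\mathbb D^{1,2}$.

Almost surely, $|\langle\nabla F,e\rangle|\le\lambda\|k*e\|_\infty$ for a countable dense set of $e\in L^2$, and hence for all of them. We have both $\|k*e\|_\infty\le\|k\|_{L^2}\|e\|_{L^2}$ and $\|k*e\|_\infty\le\|k\|_{L^1}\|e\|_\infty$. By duality, the $L^2(dr)$ and $L^1(dr)$ norms of $\nabla F$ are at most $C\lambda$. With $\Lambda=2\mathcal E/\delta\ge\|\lambda\|_2$, this gives
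$$\int\|\nabla_rF\|_2^2\,dr\le C\Lambda^2,\qquad\int\mathbb E|\nabla_rF|\,dr\le C\Lambda.\tag6$$

**Step 2: errors in the clock.** Let $\chi$ vanish outside $[0,T]$, equal $1$ on $[\tau/4,T-\tau/4]$, and be linear on the two remaining ramps. For $0\le s\le\sqrt\tau$, put $\sigma(t)=t+s\chi(t)$. This map fixes $0$ and $T$, shifts the middle by $s$, and has $|\sigma'-1|\le4/\sqrt\tau\le1/2$.

The formula $(U_se)(\sigma(r))=e(r)/\sqrt{\sigma'(r)}$ defines a unitary operator on $L^2$. Therefore $\int e\,dW^s:=\int U_se\,dW$ defines a white noise, and $x^s=k*dW^s$ has the law of $x$. Moreover,
$$Z(t):=x^s(t)-x(\sigma(t))=\int\Big[k(t-r)-k(\sigma(t)-\sigma(r))\sqrt{\sigma'(r)}\Big]dW^s(r).$$
Every number between $t-r$ and $\sigma(t)-\sigma(r)$ has modulus at least $|t-r|/2$. By Assumption 2.1, Lemma B.1 thus applies with $\gamma=s\chi$.

Let $h^s$ solve (1) with input $x^s$. The two ramps are covered by at most $\tau$ unit intervals. By Assumption 2.2, $|\dot h^s|\le B\tau^{1/4}$ on both ramps, except with probability at most $1/\tau$.

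The path $h^s\circ\sigma^{-1}$ starts at $h_0$ and ends at $h^s(T)$. It solves (2) for the input $x$, with
$$\xi(\sigma(r))=\Big(\frac1{\sigma'(r)}-1\Big)\dot h^s(r)+g\big(x^s(r),h^s(r)\big)-g\big(x(\sigma(r)),h^s(r)\big).$$
The first term vanishes off the ramps. So, outside an event of probability $C/\tau$,
$$|\xi|\le8B\tau^{-1/4}+L\tau^{-1/8}\le2L\tau^{-1/8}\le L\delta.$$
Hence $\|y(x^s)-y(x)\|_2\le\mathcal E+C\tau^{-1/2}$. Together with (5), this shows that $F_s=\hat y(x^s)$ satisfies
$$\|F_s-y(x)\|_2\le2\mathcal E+C\tau^{-1/2}.\tag7$$

**Step 3: averaging over shifts.** The operators $U_s$ are strongly continuous in $s$, so we can define $\Psi=\tau^{-1/2}\int_0^{\sqrt\tau}F_s\,ds$ in $\mathbb D^{1,2}$. It also satisfies (7).

The chain rule gives $\nabla F_s=U_s[(\nabla F)(W^s)]$. By (6) and unitarity, $\int\|\nabla_r\Psi\|_2^2\,dr\le C\Lambda^2$. For $r\in J$ we have $(U_se)(r)=e(r-s)$, so
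$$\mathbb E|\nabla_r\Psi|\le\tau^{-1/2}\int_0^{\sqrt\tau}\mathbb E|\nabla_{r-s}F|\,ds.$$
By (6), the right side is at most $C\Lambda\tau^{-1/2}$, and its integral in $r$ is at most $C\Lambda$.

We may therefore apply Lemma B.2 with $A=C\Lambda$, $b=C\Lambda\tau^{-1/4}$ and $N=\lfloor\frac18\log_3\tau\rfloor$. It gives
$$\|\Psi-\mathbb E[\Psi|\mathcal G]\|_2\le C\Lambda(\delta+\tau^{-1/16})\le C\mathcal E.$$
By (7),
$$\|y(x)-\mathbb E[y(x)|\mathcal G]\|_2\le C\mathcal E+C\tau^{-1/2}.\tag8$$

**Step 4: replacing the middle.** Write $x^\circ=k*dW^\circ$, and put
$$d\widetilde W=\cos\vartheta\,dW+\sin\vartheta\,dW^\circ,\qquad\tilde x=k*d\widetilde W.$$
Then $d\widetilde W$ is a white noise that agrees with $dW$ outside $J$. So (8) holds for $y(\tilde x)$ with the same conditional expectation, and
$$\|y(x)-y(\tilde x)\|_2\le C\mathcal E+C\tau^{-1/2}.\tag9$$

The difference $x^{[\tau]}(t)-\tilde x(t)$ is the sum of $\int k(t-r)(\cos\vartheta(t)-\cos\vartheta(r))\,dW(r)$ and the analogous term with $\sin$ and $dW^\circ$. Lemma B.1 with $\gamma=\vartheta$ applies to both terms. Thus
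$$\mathbb P\big(\|x^{[\tau]}-\tilde x\|_\infty>2\tau^{-1/8}\big)\le C/\tau.\tag{10}$$
Outside this event, $|y(x^{[\tau]})-y(\tilde x)|\le\omega_\delta(\tilde x)$. Since $\tilde x$ has the law of $x$, (5) and (9) give (3). ∎

### B.3 Tightness: proof of Theorem 3.3

The process $U(t)=\int_{-\infty}^te^{r-t}x_1(r)\,dr$ is stationary and Gaussian, with some variance $s^2>0$. It is mean-square differentiable, and its covariance is $o(1/\log t)$.

For such a process, there is a level $R=(s+o(1))\sqrt{2\log T}$ such that
$$s^{-1}\sqrt{2\log T}\,\big(\max_{[0,T]}U-R\big)$$
converges in law to the Gumbel distribution $a\mapsto\exp(-e^{-a})$ (Leadbetter et al., 1983, Th. 8.2.7).

Write $[a]=\min\{1,\max\{0,a\}\}$ and $\Gamma=(\log T)^2$. Consider the following model, started at zero:
$$\dot q=x_1-q,\qquad\dot w=-w+2[4w-1]+\Gamma\big[\Gamma(q-R)\big],\qquad y_T=[4w(T)-1].$$
It has $L=1$ and $B\le C\Gamma$.

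**The maximum of $q$.** Define $U^\circ$ from $x^\circ$ in the same way as $U$. With probability tending to one, $x,x^\circ,U,U^\circ$ are bounded by $C\sqrt{\log T}$ on $[0,T]$, and by $C\sqrt{\log\tau}$ on $[0,2\tau]\cup[T-\tau,T]$. Here $C$ does not depend on $m$. For $m$ large enough, on this event and for both inputs $x$ and $x^{[\tau]}$:

- $|\dot q|\le\log T$ on $[0,T]$;
- $q,U,U^\circ\le R/2$ on $[0,2\tau]\cup[T-\tau,T]$;
- on $[2\tau,T-\tau]$, $q$ is within $O(Re^{-\tau})$ of $U$ for the input $x$, and of $U^\circ$ for the input $x^{[\tau]}$.

So the normalised maxima of $q$ under the two inputs converge to independent Gumbel variables.

**The prediction.** A perturbation of size $\eta\le1/8$ changes $q$ by at most $\eta$. If $\max q\le R-\eta$, then $|w|\le\eta$ throughout, and the prediction is $0$.

Suppose instead that $\max q\ge R+\eta+2/\log T$. Then the perturbed $q$ exceeds $R+1/\Gamma$ on an interval of length $1/\Gamma$. On that interval $\dot w\ge\Gamma-1$ while $w\le1/2$. Since $w\ge-\eta$ always, $w$ reaches $1/2$. At $w=1/2$ we have $\dot w\ge3/2-\eta>0$, so the prediction is $1$.

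Taking $\eta=0$, the predictions under the two inputs converge to independent Bernoulli variables that vanish with probability $e^{-1}$. This gives the limit of $\operatorname{mem}_T(\tau)^2$.

For $\eta=\varepsilon/\sqrt{\log\tau}$, we get
$$\operatorname{err}_T(\eta)^2\le\mathbb P\big(R-\eta<\max q<R+\eta+2/\log T\big)+o(1).$$
The Gumbel density is at most $1$, so the upper limit is at most $2\varepsilon\sqrt{2m}/s$. ∎

### B.4 Memory without drift: proof of Theorem 4.1

**Step 1: one binary decision.** For $z=z_1+iz_2$, put $w=z^2-1$ and
$$X(z)=\bar z-|z|^2z,\qquad H_0(z)=\frac{|\arg(z-1)|+|\arg(z+1)|}{2\pi},$$
with principal arguments. The function $H_0$ is Lipschitz on the compact set $\Pi=\{1/2\le|w|\le4\}$. At every point, one of $\pm2\pi H_0$ is an argument of $w$.

**Lemma B.3.** Let $\rho$ be continuous and positive on $\Pi$. Suppose that $\dot z=\rho(z)X(z)+\zeta(t)$ with $|\zeta|\le\eta$, and that $z$ stays in $\Pi$ on $[t_1,t_2]$. Then $|H_0(z(t_2))-H_0(z(t_1))|\le C\eta$, where $C$ depends only on $\rho$.

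*Proof.* Since $X=-\bar zw$, we have $\dot w/w=-2\rho|z|^2+2z\zeta/w$. The imaginary part gives, almost everywhere,
$$\Big|\frac d{dt}H_0(z)\Big|\le C|z|\eta.\tag{11}$$
The function $E=|z_2|-|z_1|+2\log|w|$ is bounded on $\Pi$. Using $|z_1|\le\sqrt5<4$, we find, almost everywhere,
$$\dot E\le\rho\big(-|z_1|-|z_2|+|z|^2(|z_1|-4)\big)+C\eta\le-c|z|+C\eta.$$
So there is $C_1$ such that $\dot E\le-c|z|/2$ whenever $|z|\ge C_1\eta$. On any time interval where this condition holds, $\int|z|\,dt\le C$. By (11), $H_0$ changes there by at most $C\eta$.

If the path visits the disc $|z|\le C_1\eta$, apply this estimate before the first visit and after the last one. The values of $H_0$ at those two visits differ by at most $C\eta$, because $H_0$ is Lipschitz. ∎

Put $A(p)=|\arg p|/\pi$. In the Riemann sphere, $\Pi$ is bounded by three disjoint closed discs:
$$\Delta_\infty=\{|w|\ge4\}\cup\{\infty\},\qquad\Delta_0=\{|w|\le\tfrac12,\ z_1>0\},\qquad\Delta_1=\{|w|\le\tfrac12,\ z_1<0\}.$$
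Near them we use the conformal charts
$$\kappa_\infty=\tfrac12\sqrt{z-1}\sqrt{z+1},\qquad\kappa_0=2w,\qquad\kappa_1=-2w.$$
The first maps $\Delta_\infty$ onto $\{|p|\ge1\}\cup\{\infty\}$, and $\kappa_j$ maps $\Delta_j$ onto $\Omega$.

In the upper half-plane, $2\pi H_0$ is the argument of $w$ in $(0,2\pi)$, and it is less than $\pi$ exactly when $z_1>0$. With symmetry under conjugation, this gives
$$H_0=A\circ\kappa_\infty\ \text{ near }\Delta_\infty,\qquad H_0=\tfrac12(j+A\circ\kappa_j)\ \text{ near }\Delta_j.\tag{12}$$
Choose a smooth positive $\rho$ equal to $|z|^{-2}$ near $\partial\Delta_\infty$, and to $\frac12|z|^{-2}$ near $\partial\Delta_0$ and $\partial\Delta_1$. Near each boundary circle, the field $\rho X$ then reads $\dot p=-p$ in the corresponding chart.

**Step 2: enlarging the two wells.** Let
$$M(p_1,p_2)=\big(\tfrac25p_2,-\tfrac34p_1\big),\qquad S_jp=Mp+\big(\tfrac{(-1)^j}2,0\big),\qquad\alpha=\sqrt{3/10}>\tfrac12.$$
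Then $\det M>0$ and $M^2=-\alpha^2I$. Consequently $\|M^n\|\le2\alpha^n$ for every $n\in\mathbb Z$.

The ellipses $S_0\Omega$ and $S_1\Omega$ lie on opposite sides of the vertical axis. They are inside the open unit disc, since $(\frac12+\frac25t)^2+\frac9{16}(1-t^2)<0.92$ for all $t$.

We use the disc theorem (Hirsch, 1976, Ch. 8, §3). It states that any two families of $n$ disjoint, orientation-preserving smooth embeddings of a closed disc in the sphere differ by a diffeomorphism of the sphere. Apply it to slightly enlarged discs. We obtain a diffeomorphism $\Theta$ that equals $\kappa_\infty$ near $\Delta_\infty$ and $S_j\circ\kappa_j$ near $\Delta_j$. It maps $\Pi$ onto
$$P=\Omega\setminus\operatorname{int}(S_0\Omega\cup S_1\Omega).$$

On $P$, let $V$ be the push-forward of $\rho X$ under $\Theta$, and let $H=H_0\circ\Theta^{-1}$. Outside $\Omega$, let $V(p)=-p$ and $H=A$. Extend both inward by
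$$V(S_jp)=MV(p),\qquad H(S_jp)=\tfrac12(j+H(p)).\tag{13}$$

Call $S_{j_1}\cdots S_{j_n}\Omega$ a *cell of level $n$*. At a point that lies in cells of all levels, put $V=0$ and $H=\sum_n j_n2^{-n}$.

By (12) and the choice of $\rho$, the definitions agree near every boundary curve. Moreover, (13) holds for all $p$ in a neighbourhood of $\Omega$. Properties 1 and 2 follow.

**Step 3: Lipschitz continuity.** The functions $H$ and $V(p)+p$ are bounded. For some small $d>0$, less than the distance between the two ellipses, they are locally Lipschitz with a uniform constant on the $d$-neighbourhood of $P\cup\Omega^c$.

Take two points that are not in a common cell of level $1$. Either they are at least $d$ apart, or the segment between them lies in that neighbourhood. In both cases the difference quotients of $V$ and $H$ are bounded by a constant.

For any other pair of distinct points, pull back by their deepest common cell, of level $n$. By (13), the bounds are multiplied by at most $\|M^n\|\|M^{-n}\|\le4$ for $V$, and by at most $2^{-n}\|M^{-n}\|\le2$ for $H$. So both maps are Lipschitz.

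**Step 4: the error bound.** Let $|\xi|\le\eta$. We may assume $0<\eta\le1/2$, since $0\le H\le1$ and the case $\eta=0$ follows by a limit. Put $\eta_n=2\alpha^{-n}\eta$, and let $N$ be the largest $n$ with $\eta_n\le1$.

In the coordinates of a cell of level $n$, the path solves $\dot p=V(p)+M^{-n}\xi$, with a perturbation of size at most $\eta_n$. Near the unit circle $V(p)=-p$. Hence, for $n\le N$, the path cannot leave a cell of level $n$ once it has entered it.

For $n<N$, consider the period after the path enters a cell of level $n$ and before it enters one of level $n+1$. During this period the rescaled path stays in $P$. We apply Lemma B.3 through $\Theta^{-1}$, whose derivative is bounded on $P$. By (13), $H$ changes by at most $C2^{-n}\eta_n$, however long the period lasts.

On a cell of level $N$, the oscillation of $H$ is at most $2^{-N}\le\alpha^N<2\eta/\alpha$. Adding the contributions gives
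$$|H(p(t))-H(p(0))|\le C\eta\sum_{n\ge0}(2\alpha)^{-n}+2\eta/\alpha.$$
The series converges because $2\alpha>1$. This proves (4).

**Step 5: one dimension is not enough.** Suppose that (4) holds on the line for starting points in $[p,q]$. Taking $\xi=0$ shows that $H$ is constant on each component of $\{V\ne0\}\cap(p,q)$.

Let $n(\eta)$ count the components on which $|V|$ somewhere exceeds $\eta/2$. All but two of them have length at least $\eta/\operatorname{Lip}V$. The lengths of all components are summable, so $\eta\,n(\eta)\to0$.

On each of the at most $n(\eta)+1$ remaining intervals, $|V|\le\eta/2$. A perturbation of size $\eta$ therefore carries its left end to its right end. Hence $|H(q)-H(p)|\le C\eta(n(\eta)+1)\to0$. ∎

### B.5 Characterisation: proof of Theorem 5.1

The implication (c) ⇒ (a) is immediate.

**(a) ⇒ (b).** Take the models given by (a), and fix $\eta$ with $\sup_T\operatorname{err}_T(L\eta)\le\varepsilon$. Put $K=2/\eta$ and
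$$y^K(x)=\inf_z\{y_T(x+z)+K\|z\|_\infty\}.$$
This function is $K$-Lipschitz, takes values in $[-1,1]$, and satisfies $|y^K-y_T|\le\omega_\eta$.

Let $F_T$ be the average of $y^K(x^{[\tau]})$ over $x^\circ$. It is a $K$-Lipschitz function of the two windows. Compare successively $y^K(x^{[\tau]})$, $y^K(\tilde x)$, $y_T(\tilde x)$ and $y_T(x)$, using (10), (5) and (9). This gives
$$\|F_T-y_T\|_2\le2K\tau^{-1/8}+\varepsilon+C\operatorname{err}_T(L/\sqrt{\log\tau})+C\tau^{-1/2}.$$
For large $\tau$, the right side is at most $2\varepsilon$ for all large $T$. Hence $\|F_T-Y_T\|_2\le3\varepsilon$.

**(b) ⇒ (c).** We reduce $F_T$ to finitely many features, store those of the beginning with Theorem 4.1, and compute those of the end with contracting filters. No constant below depends on $T$.

*Features.* A continuous path on $[0,\tau]$ is the uniform limit of piecewise-linear interpolations of its local averages. Let $\bar x$ be $x$ clipped coordinatewise at a high level. By bounded convergence, we can choose finitely many Lipschitz weights $\psi_j:\mathbb R\to\mathbb R^u$ supported in $[0,\tau]$, and then the clipping level, with the following property. Replacing the first window by a fixed linear function of
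$$\theta_j=\int\langle\psi_j(t),\bar x(t)\rangle\,dt$$
changes every $F_T$ by at most $\varepsilon$ in $\|\cdot\|_2$. Rescale the weights so that $|\theta_j|\le1/2$ for all inputs.

By stationarity, the same replacement works for the last window. The functions $e^{-lt}$, $l\ge1$, span a dense subspace of $L^1(0,\infty)$. Since $\bar x$ is bounded, the features of the last window are uniformly approximated by linear combinations of finitely many filters $\int_0^Te^{-l(T-t)}\bar x(t)\,dt$.

Thus $Y_T$ is within $4\varepsilon$ of a function $\Phi_T$ of the numbers $\frac12+\theta_j$ and of these filters. This function takes values in $[-1,1]$ and is Lipschitz uniformly in $T$.

*The model.* With $[\,\cdot\,]$ as in B.3, consider
$$\begin{aligned}
\dot c&=\min\{1,\tau+3-c\},&c(0)&=0,\\
\dot p_j&=i\pi\langle\psi_j(c),\bar x\rangle\,p_j+[c-\tau]\,V(p_j),&p_j(0)&=i,\\
\dot q_l&=\bar x-lq_l,&q_l(0)&=0,\\
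\dot y&=\Gamma\big(\Phi_T((H(p_j))_j,(q_l)_l)-y\big),&y(0)&=0.
\end{aligned}$$
The head reads the coordinate $y$, which stays in $[-1,1]$.

Without perturbation, $c=t$ up to time $\tau+2$, so $p_j(\tau)=e^{i\pi(1/2+\theta_j)}$. Afterwards $p_j$ follows an orbit of $V$, and therefore $H(p_j)=\frac12+\theta_j$ forever. The arguments of $\Phi_T$ are uniformly Lipschitz in time. So $y(T)$ differs from the value of $\Phi_T$ by at most $C/\Gamma+e^{-\Gamma T}$. For large $\Gamma$, we obtain $\|y_T-Y_T\|_2\le5\varepsilon$.

*Small perturbations.* Let $|\xi|\le\eta\le\eta_0$, where $\eta_0\le1/2$, and put $t_0=2\tau+4$. On $[0,t_0]$, Grönwall's inequality bounds the error of every coordinate by $C\eta$.

The unperturbed $p_j(t_0)$ lies in a fixed compact subset of the open unit disc. For small $\eta_0$, the perturbed one therefore lies in $\Omega$. From time $t_0$ on, the perturbed clock satisfies $c\ge\tau+2$, so $\dot p_j=V(p_j)+\xi_j$.

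By Theorem 4.1, the error of $H(p_j)$ stays below $C\eta$ forever. The error of each $q_l$ is at most $\eta$. The last equation then bounds the error of $y$ by $C\eta$ at all times.

*Large perturbations.* All trajectories with $\eta\le\eta_0$ stay in one ball. Let $\zeta(h)$ be a compactly supported Lipschitz cutoff equal to $1$ on that ball. Replace the field $g$ by $f-h$, where $f=\zeta\cdot(g+h)$. This leaves those trajectories unchanged, and $f$ is bounded and Lipschitz.

For $\eta>\eta_0$ we now have $|h^\xi|\le C+\eta$, so the linear error bound holds with a larger constant. The unperturbed speed is bounded, which gives Assumption 2.2.

Only $\Phi_T$ depends on $T$, and it does so only through $F_T$. This proves (c) and the last assertion of the theorem. ∎
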